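# Delay Limits for Detecting a Propagating Change with Finite-State Sensors and Anonymous Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change spreads through $L$ sensors in an unknown order, and a fusion center must detect its onset. The tests that Kurt and Wang derived by averaging over the order are anonymous: they ignore which sensor sent which message. This paper determines how far anonymous tests can be improved by giving each sensor $m$ states of memory, as in sampling with hysteresis. The sensors run a common time-invariant automaton, in steady state and without feedback. The propagation speed is fixed, $L\to\infty$, the change rate is at most $L^{-1/2}$, and the change rate and false alarm level vanish at most polynomially fast.

Suppose that the likelihood ratio attains a positive minimum and a finite maximum with ratio $\gamma$, and that $\gamma^{m-1}\le L/(\log L)^6$. Then the optimal average delay has order $(L\log L/\gamma^{m-1})^{1/3}$. A saturating counter is asymptotically within a factor $4^{1/3}$ of the best automaton. It is first-order optimal among reversible automata, which include all two-state automata. For a Gaussian mean shift $\mu$ and $m/\sqrt{\log L}\to s<\infty$, the optimal delay is $L^{\theta+o(1)}$, where $3\theta+2\mu s\sqrt{2\theta}=1$. The case $m=1$ shows that the centralized rule presented as optimal by Kurt and Wang has delay of order at least $(L\log L)^{1/3}$, whereas $O(\log L)$ is attainable with sensor labels.

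## I. Introduction

Cracks, contaminants and infections reach the sensors of a monitoring network one after another, often along a path that cannot be predicted. In a large network, an early alarm must therefore rest on a small and unknown group of sensors.

Kurt and Wang [1] gave a Bayesian formulation of this problem. They average the likelihood of each new set of messages over all propagation patterns, and obtain a dynamic programming solution and a simpler *uniform-prior test*. Both depend on the messages of a time slot only through their unordered collection. We call such a fusion rule *anonymous*. Anonymous fusion is also of independent interest, since it needs neither sensor addresses nor separate channels [2].

Kurt and Wang also report numerical gains from level-crossing sampling with hysteresis (LCSH), in which each sensor remembers the last level it crossed. Sensor memory has a special role under anonymous fusion: the fusion center cannot match the successive messages of a sensor, but the state of that sensor links them. We ask how much delay can be saved with $m$ states, and which sensor logic saves the most.

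### A. Literature Survey on Anonymous and Finite-Memory Detection

The propagation model with a known pattern is due to Raghavan and Veeravalli [3]. The optimality results of [1] and [3] keep $L$ fixed. For growing $L$, sharp delays for a simultaneous sparse Gaussian change are obtained in [4], [5], where the history of every stream is available. A recent survey is [6].

Anonymous hypothesis testing is studied in [7], and anonymous change detection in [8], [9]. A growing anomaly that may move at every time is treated in [10]. The sensors in these works have no memory, and the change detection results concern a fixed network.

Hellman and Cover [11] solved the infinite-sample testing problem for a single $m$-state automaton. We use two of their ideas: the flow argument bounding the ratio of two stationary laws, and the counter with slowly vacated end states. Cover, Freedman and Hellman [12] showed that the infinite-sample error bound can fail at finite sample sizes. They also found errors decaying like $\exp(-c\sqrt{\log n})$ after $n$ Gaussian samples, a scale that reappears below. Memory lower bounds for finding hidden coordinates [13], [14] restrict a central processor. Here the fusion center has unlimited memory.

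### B. Contributions

All results concern identical time-invariant automata in steady state, without feedback, in the large-network regime (3) below.

- We prove a delay lower bound that holds even if the fusion center receives every sensor state together with the unquantized measurement. It accounts for the possibility of following a sensor through rarely occupied states.
- For likelihood ratios with attained, positive and finite extremes, we find the optimal delay within a factor $4^{1/3}+o(1)$ whenever $\gamma^{m-1}\le L/(\log L)^6$. For reversible automata we find the exact first-order constant.
- For a Gaussian shift, we find the optimal delay up to a constant factor for fixed $m$, and its exact exponent for $m=O(\sqrt{\log L})$.
- We show that the centralized solution of [1] is not Bayes optimal in large networks. For likelihood ratios bounded away from zero and infinity, LCSH with level spacing at least $L^{-1/4}$ reduces the best anonymous delay by at most a constant factor.

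### C. Organization

Sec. II describes the model. Sec. III gives the lower bound, and Sec. IV gives the counter scheme. Sec. V combines them into the main results, Propositions 3 and 4. Sec. VI treats the tests of [1], and Sec. VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

Sensor $\ell$ is affected from time $\Gamma_\ell$ onward. Given the change times, the measurements $z_{k,\ell}$ are independent, with density $f_0$ for $k<\Gamma_\ell$ and $f_1$ for $k\ge\Gamma_\ell$. We write $\mathbb E_0,\mathbb E_1$ for expectations under these densities. We assume that $f_1\ll f_0$ and that the likelihood ratio (LR) $\Lambda=f_1/f_0$ satisfies
$$0<\chi^2\triangleq\mathbb E_0(\Lambda-1)^2<\infty.\tag{1}$$

### A. Change Propagation Model

The model is that of [1]. The pattern $\Pi=[\pi_1,\dots,\pi_L]$ is a uniformly random permutation. The onset $\Gamma\triangleq\Gamma_{\pi_1}$ equals $k\ge1$ with probability $\rho(1-\rho)^{k-1}$. Each gap $\Gamma_{\pi_{i+1}}-\Gamma_{\pi_i}$ equals $k\ge0$ with probability $\lambda(1-\lambda)^k$, where $0<\lambda<1$. The pattern, the onset and the gaps are independent.

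We call time $\Gamma+j-1$ *step* $j$. The number of sensors affected at step $j$ is
$$n_j=\min\{L,\;1+d_1+\dots+d_j\},\tag{2}$$
where the $d_i$ are i.i.d. with $\mathbb P(d_i=n)=(1-\lambda)\lambda^n$. They have mean $v\triangleq\lambda/(1-\lambda)$ and variance $v(1+v)$.

### B. Sensor Network Model

In an *$m$-state scheme*, every sensor runs the same automaton with at most $m$ states. Using its own randomness, sensor $\ell$ draws its state $x_{k,\ell}$ from a kernel $K(\cdot\mid x_{k-1,\ell},z_{k,\ell})$. The transition matrices before and after the change are
$$P_i(x,x')=\int K(x'\mid x,z)f_i(z)\,dz,\qquad i=0,1.$$

The sensors start in steady state: the $x_{0,\ell}$ are i.i.d. with a law $\nu_0$ satisfying $\nu_0P_0=\nu_0$, independently of the change times. States with $\nu_0(x)=0$ are never visited, and we delete them. The automaton $(K,\nu_0)$ may depend on all problem parameters, including $L$.

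At time $k$ the fusion center receives the *report*
$$O_k=\{(x_{k-1,\ell},z_{k,\ell},x_{k,\ell}):1\le\ell\le L\}$$
as an unordered multiset. Let $O_0$ consist of the initial histogram of states and any independent randomization. The alarm time $\tau$ is an arbitrary stopping time of $O_0,O_1,\dots$.

*Remark 1:* Our lower bounds also cover quantized or event-triggered messages that all sensors compute from their triples by the same rule.

### C. Problem Formulation

The probability of false alarm is $\mathrm{PFA}=\mathbb P(\tau<\Gamma)$, and the average detection delay is $\mathrm{ADD}=\mathbb E(\tau-\Gamma)^+$. Let $\mathrm{ADD}^*_m$ be the infimum of the ADD over $m$-state schemes with $\mathrm{PFA}\le\alpha$. Throughout, $f_0,f_1,\lambda$ are fixed, $m$ may depend on $L$, and
$$L\to\infty,\qquad\alpha\to0,\qquad\rho\le L^{-1/2},\qquad\log\frac1{\alpha\rho}=O(\log L).\tag{3}$$
Constants $c,C>0$ may change between occurrences. They and all implied constants are independent of $L$ and $m$.

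For a *gain* $G\in[1,L]$, define
$$b(G)=\log\frac1{\alpha\rho}-\frac13\log\frac LG,\qquad T(G)=\left(\frac{6L\,b(G)}{v^2\chi^2G}\right)^{1/3}.\tag{4}$$
By (3),
$$b(G)\asymp\log L,\qquad \rho\,T(G)\to0,\qquad\alpha\rho\,T(G)\asymp b(G)^{1/3}e^{-b(G)}.\tag{5}$$
For $R\ge1$, let $\kappa(R)=(1+R)^2/(4R)$. Then $\max\{1,R/4\}\le\kappa(R)\le R$.

## III. Lower Bound on the Detection Delay

### A. Information in the Reports

Suppose that $N(x)$ sensors are in state $x$, and that $a(x)$ of them draw their next measurement from $f_1$. Put
$$Y=\chi^2\sum_{x:N(x)>0}\frac{a(x)^2}{N(x)}.\tag{6}$$
The next lemma shows that, for small $Y$, the report carries at most about $Y/2$ nats.

**Lemma 1:** Fix the current states and the affected set. With no affected sensor, the law $\mathbb Q_N$ of the next report would depend only on $N$. Let $\xi$ be the density of the actual law of the report with respect to $\mathbb Q_N$. Under the actual law, for $0<\delta\le1$,
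$$\mathbb E\,\xi^\delta\le e^{\delta g(Y)},\qquad g(Y)\triangleq\frac{1+\delta}2Y+CY\min\{1,\sqrt Y\},$$
where $C\ge1$ depends only on $\chi^2$.

*Proof:* See Appendix A. ∎

After $i$ post-change measurements, the state of a sensor has law $\nu_i\triangleq\nu_0P_1^i$. Define
$$\bar\nu_j=\frac1j\sum_{i=0}^{j-1}\nu_i,\qquad\|\nu\|^2=\sum_x\frac{\nu(x)^2}{\nu_0(x)},\qquad\varepsilon_i=\sum_x\nu_i(x)\min\Big\{1,\frac1{L\nu_0(x)}\Big\}.$$

At step $j$ one expects $a\approx vj\bar\nu_j$ and $N\approx L\nu_0$. If $\|\bar\nu_j\|^2\approx G$, the information collected in $t$ steps is then about $\chi^2v^2Gt^3/(6L)$, which motivates (4). The quantity $\varepsilon_i$ controls the error in this approximation, including the effect of sensors that are nearly alone in their states.

**Proposition 1:** Consider a sequence of schemes with $\mathrm{PFA}\le\alpha$. Let $G\in[1,L]$ and $T=T(G)$, with $T/\log L\to\infty$. Suppose that

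1. $\max_{i\le T}\|\nu_i\|^2=O(G)$;
2. $\max_{\sqrt T\le j\le T}\|\bar\nu_j\|^2\le(1+o(1))G$;
3. $T^2\max_{i\le T}\varepsilon_i=o(\log L)$.

Then $\mathrm{ADD}\ge(1-o(1))T$.

*Proof:* See Appendix B. ∎

### B. Gain of a Finite Automaton

The automaton may mix on a time scale longer than the delay, so we need bounds that hold at every time.

**Lemma 2:** Let $0<\Lambda_-\le\Lambda\le\Lambda_+<\infty$, $\gamma=\Lambda_+/\Lambda_-$ and $R=\gamma^{m-1}$.

(a) For all $i$, $\nu_i\le R\nu_0$. Hence $\|\nu_i\|^2\le R$, $\|\bar\nu_j\|^2\le R$ and $\varepsilon_i\le mR/L$.

(b) If $P_1$ is reversible, then $\|\bar\nu_j\|^2\le\kappa(R)$ for all $j$. For every automaton, $\lim_{j\to\infty}\|\bar\nu_j\|^2\le\kappa(R)$.

*Proof:* (a) Since $\nu_0$ is positive and invariant, the states split into closed irreducible classes of $P_0$. These are also the classes of $P_1$, because $\Lambda_-P_0\le P_1\le\Lambda_+P_0$. On each class, let $\hat\nu$ be the invariant measure of $P_1$, scaled so that the least value of $\hat\nu/\nu_0$ is $1$.

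We apply the flow argument of [11]. Let $u<u'$ be consecutive values of $\hat\nu/\nu_0$ in a class, and let $S$ be the part of the class where the ratio is at least $u'$. Under $(\nu_0,P_0)$, the flows out of and into $S$ have a common value $\Phi>0$. Under $(\hat\nu,P_1)$ the two flows are again equal. The outflow is at least $u'\Lambda_-\Phi$, and the inflow is at most $u\Lambda_+\Phi$. Thus $u'\le\gamma u$, and so $\nu_0\le\hat\nu\le R\nu_0$. It follows that
$$\nu_i=\nu_0P_1^i\le\hat\nu P_1^i=\hat\nu\le R\nu_0.\tag{7}$$

(b) Work in $L^2(\hat\nu)$. Let $h=\nu_0/\hat\nu\in[1/R,1]$ and $A=j^{-1}\sum_{i<j}(P_1^*)^i$, so that $\bar\nu_j=\hat\nu\cdot Ah$. If $P_1$ is reversible, then $A$ is self-adjoint with spectrum in $[0,1]$. Hence $\langle Ah,Ah\rangle\le u\triangleq\langle h,Ah\rangle$.

Since $\langle h,1\rangle=1$, Jensen's inequality gives $\langle h,(Ah)^2\rangle\ge u^2$. As in the Kantorovich inequality, we also have $1/h\le1+R-Rh$. Therefore
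$$\|\bar\nu_j\|^2=\langle 1/h,(Ah)^2\rangle\le(1+R)u-Ru^2\le\kappa(R).$$
For general $P_1$, the mean ergodic theorem shows that $A$ converges to an orthogonal projection as $j\to\infty$. The same computation applies to that projection. ∎

## IV. A Saturating Counter Scheme

Fix a small $\delta>0$. Choose nonnegative functions $\varphi_+,\varphi_-$ with $\varphi_++\varphi_-\le1$ and
$$\mathbb E_1\varphi_+=\mathbb E_1\varphi_-=p>0,\qquad q\triangleq\frac{\mathbb E_0\varphi_-}{\mathbb E_0\varphi_+}\ge1.$$
Put $r=q^{m-1}$, $T=T(\kappa(r))$ and $b=b(\kappa(r))$.

### A. Procedure at a Sensor

Let $m\ge2$. The states are $1,\dots,m$. On measuring $z$, a sensor in an interior state moves up with probability $\varphi_+(z)$ and down with probability $\varphi_-(z)$. It moves from $1$ to $2$ with probability $(\delta/m)\varphi_+(z)$, and from $m$ to $m-1$ with probability $(\delta/m)\varphi_-(z)$. Otherwise it holds its state.

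By detailed balance, the invariant law $\sigma$ of $P_1$ gives mass $1/Z$ to each end state and $\delta/(mZ)$ to each interior state, where $2\le Z\le2+\delta$. Likewise $\nu_0(x)\propto\sigma(x)q^{1-x}$. The weights $w=\sigma/\nu_0$ therefore satisfy $w\le r$, and
$$G'\triangleq\sum_x\sigma(x)w(x)=\sum_x\sigma(x)q^{x-1}\sum_x\sigma(x)q^{1-x}\ge\frac{4\kappa(r)}{Z^2}\ge(1-\delta)\kappa(r).\tag{8}$$
Note that also $G'=\sum_x\nu_0(x)w(x)^2$. For $m=1$, take $w=G'=r=1$.

### B. Procedure at the Fusion Center

Fix a bounded score $\psi$ with $\mathbb E_0\psi=0$, $\mathbb E_0\psi^2=1$ and $\beta\triangleq\mathbb E_1\psi\ge(1-\delta)\chi$. A standardized truncation of $\Lambda$ at a high enough level has these properties.

Open a window of length $t=\lceil(1+3\delta)T\rceil$ at time $1$, and another every $\lceil\delta T\rceil$ time slots. For a window covering times $k+1,\dots,k+t$, compute from the reports
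$$W=\sum_{j=1}^t j\sum_\ell w(x_{k+j-1,\ell})\,\psi(z_{k+j,\ell}),\qquad V=\sum_{j=1}^tj^2\sum_\ell w(x_{k+j-1,\ell})^2.$$
Stop at the end of the first window in which $W\ge y$ or $V>\bar V$, where
$$\bar V=(1+\delta)LG't^3/3,\qquad y=\sqrt{2(1+\delta)b\bar V}.$$

**Proposition 2:** Suppose that $m=1$, or that $r\le L/(\log L)^6$ and $m^2/p=o(T)$. For each sufficiently small fixed $\delta$ and all large $L$, the scheme has $\mathrm{PFA}\le\alpha$ and $\mathrm{ADD}\le(1+5\delta)\,T(\kappa(r))$.

*Proof:* See Appendix C. ∎

## V. Optimal Delay as a Function of the Number of States

### A. Bounded Likelihood Ratios

The following result applies, in particular, to any two distinct positive distributions on a finite alphabet.

**Proposition 3:** Let $\Lambda$ take values in $[\Lambda_-,\Lambda_+]\subset(0,\infty)$, with positive probability at both endpoints. Let $\gamma=\Lambda_+/\Lambda_-$, and suppose that $R=\gamma^{m-1}\le L/(\log L)^6$.

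(a) Over all $m$-state schemes,
$$(1-o(1))\,T(R)\le\mathrm{ADD}_m^*\le(1+o(1))\,T(\kappa(R))\le(4^{1/3}+o(1))\,T(R).$$
In particular, $\mathrm{ADD}^*_m\asymp(L\log L/\gamma^{m-1})^{1/3}$.

(b) Over $m$-state schemes with reversible $P_1$, the optimal delay is asymptotic to
$$T(\kappa(R))=\left(\frac{6L\,b(\kappa(R))}{v^2\chi^2\cosh^2\!\big(\frac{m-1}2\log\gamma\big)}\right)^{1/3}.\tag{9}$$
This class contains every scheme with $m\le2$. The lower bound $(1-o(1))T(\kappa(R))$ also holds for every automaton that does not depend on $L$.

*Proof:* For $G=R$ or $G=\kappa(R)$, we have $T(G)\ge c(\log L)^{7/3}$ and $m=O(\log L)$. Also
$$T(G)^2\,mR/L=O\big(m\log L/T(G)\big)=o(\log L).$$
Lemma 2 thus verifies the conditions of Proposition 1, with $G=R$ in (a) and $G=\kappa(R)$ in (b).

For the upper bounds, let $\varphi_\pm$ be multiples of the indicators of $\{\Lambda=\Lambda_\pm\}$ with the same mean $p$ under $f_1$. Then $q=\gamma$, $p$ is constant, and $m^2=o(T)$. The counter is reversible. Apply Proposition 2 and let $\delta\downarrow0$. The last inequality in (a) follows from $R/4\le\kappa(R)\le R$. ∎

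Since $\mathrm{ADD}_m^*$ is nonincreasing in $m$, it follows that a delay of at most $L^{o(1)}$ is attainable exactly when $\liminf m/\log L\ge1/\log\gamma$.

*Remark 2:* The one-bit quantizer in the numerical example of [1] has $\gamma\approx5.12$. For counters driven by its output, (9) gives asymptotic delay reductions by factors of about $1.2$, $3.2$ and $28$ with $2$, $4$ and $8$ states, relative to memoryless sensors with that quantizer.

### B. Gaussian Measurements

Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, with $\mu>0$. The LR is now unbounded, but a sensor that waits for very extreme measurements reacts too late. The balance is described by the solution $T_m>1$ of
$$T_m^3\exp\!\big(2\mu(m-1)\sqrt{2\log T_m}\big)=L\log L.\tag{10}$$

**Proposition 4:** Fix $M<\infty$ and let $m\le M\sqrt{\log L}$. For all large $L$,
$$c\,T_m\le\mathrm{ADD}^*_m\le C\,T_m\,(\log L)^{Cm/\sqrt{\log L}}.$$

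*Proof:* See Appendix D. ∎

Solving (10) gives three consequences.

- For fixed $m$, with constants depending on $m$,
$$\mathrm{ADD}_m^*\asymp(L\log L)^{1/3}\exp\!\Big(-\tfrac23\mu(m-1)\sqrt{\tfrac23\log L}\Big).$$
- If $m/\sqrt{\log L}\to s\in[0,\infty)$, then $\mathrm{ADD}^*_m=L^{\theta+o(1)}$, where $3\theta+2\mu s\sqrt{2\theta}=1$.
- By monotonicity in $m$, a delay of at most $L^{o(1)}$ is attainable exactly when $m/\sqrt{\log L}\to\infty$.

Thus the critical number of states has order $\sqrt{\log L}$ for raw Gaussian measurements, and order $\log L$ after any fixed informative quantizer.

## VI. Consequences for the Uniform-Prior Tests

### A. Memoryless Sensors

The centralized statistic of [1, Sec. IV] depends on the measurements at time $k$ only through
$$\frac1{L!}\sum_\Pi\prod_{i=1}^n\Lambda(z_{k,\pi_i}),\qquad n=1,\dots,L.$$
These are symmetric functions, so every stopping rule based on that statistic is a one-state scheme. The same holds for the decentralized uniform-prior test with a common fixed quantizer.

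**Corollary 1:** Under (1) and (3), $\mathrm{ADD}_1^*\sim T(1)\asymp(L\log L)^{1/3}$. Each of the rules just described has $\mathrm{ADD}\ge(1-o(1))T(1)$ whenever its PFA is at most $\alpha$.

*Proof:* With one state, $\|\nu_i\|=\|\bar\nu_j\|=1$ and $\varepsilon_i=1/L$. Apply Propositions 1 and 2. ∎

*Remark 3:* For comparison, run a cumulative sum (CUSUM) statistic for each sensor and stop when one reaches $h=\log(L/(\alpha\rho))$, as in the one-shot schemes of [15]. Before the change, a given statistic is at least $h$ at a given time with probability at most $e^{-h}$. Hence $\mathrm{PFA}\le Le^{-h}/\rho=\alpha$, and sensor $\pi_1$ alone gives $\mathrm{ADD}=O(\log L)$.

Now take $\rho=L^{-1/2}$ and the Bayes risk $\mathrm{PFA}+\mathrm{ADD}/L$. The CUSUM rule with $\alpha=1/L$ has risk $O(L^{-1}\log L)$. By Corollary 1 with $\alpha=L^{-1/2}$, every one-state scheme has risk at least $cL^{-2/3}$. The centralized solution of [1] is therefore not Bayes optimal for large $L$. Its derivation in [1, Sec. III-B] weights each pattern by $1/L!$ where the conditional probability of the pattern given the past is required. The multichart and estimation-based tests of [1] use sensor labels, and our bounds do not apply to them.

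### B. Level-Crossing Sampling with Hysteresis

With spacing $\Delta$, the LCSH sensor of [1] replaces its stored level by the nearest point of $\{\lfloor\Lambda/\Delta\rfloor,\lceil\Lambda/\Delta\rceil\}$. The corresponding uniform-prior test uses only the histograms of these levels. A small $\Delta$ creates many states, but it does not produce a large gain.

**Corollary 2:** Let $0<\Lambda_-\le\Lambda\le\Lambda_+<\infty$, $\gamma=\Lambda_+/\Lambda_-$ and $\Delta\ge L^{-1/4}$. With LCSH sensors in steady state, every anonymous rule with $\mathrm{PFA}\le\alpha$ has $\mathrm{ADD}\ge(1-o(1))\,T(1)/\gamma$.

*Proof:* Divide the range of $\Lambda/\Delta$ into cells: the integers and the open intervals between them. If one cell has probability one, then $\nu_i=\nu_0$.

Otherwise, the stationary level is a function of the current cell $I$ and the most recent different cell $I'$. If $p_i$ denotes cell probabilities under $f_i$, this pair has stationary probability $p_i(I)p_i(I')/(1-p_i(I))$. The ratio of the two stationary laws of the level thus lies in $[\Lambda_-^2/\Lambda_+,\,\Lambda_+^2/\Lambda_-]$. As in (7), it follows that $\nu_i\le\gamma^3\nu_0$.

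There are $O(L^{1/4})$ levels, so in both cases $\varepsilon_i=O(L^{-3/4})$. Proposition 1 applies with $G=\gamma^3$, and $T(\gamma^3)\ge T(1)/\gamma$. ∎

## VII. Concluding Remarks

In the regime studied here, anonymous fusion of memoryless sensors needs a delay of order $(L\log L)^{1/3}$. A saturating counter reduces this delay at the optimal rate in the number of states, both for the bounded LRs of Proposition 3 and, at the level of the exponent, for Gaussian shifts.

We have not determined whether a nonreversible automaton that varies with $L$ can improve on (9). By Proposition 3, any improvement is asymptotically at most a factor $4^{1/3}$. The lower bounds also rely on a common automaton in steady state, with no feedback or clock at the sensors. Time-varying automata can be far more powerful in hypothesis testing [16], so removing these restrictions may change the answer.

## Appendix

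### A. Proof of Lemma 1

Let $\mathbb E_0$ refer to the law with no affected sensor. Under that law, the triples of sensors with the same current state are i.i.d., so the law of the report depends only on $N$.

If the affected set is $A$, the labeled triples have relative density $\prod_{\ell\in A}\Lambda(z_\ell)$. By exchangeability, $\xi$ is the average of this product over a uniformly random set $A'$ that contains $a(x)$ sensors from each state $x$. Thus
$$\xi=\sum_{S\subseteq\{1,\dots,L\}}\mathbb P(S\subseteq A')\prod_{\ell\in S}(\Lambda(z_\ell)-1).$$

The terms are orthogonal under $\mathbb E_0$. With $p_\ell=\mathbb P(\ell\in A')$, we have $\mathbb P(S\subseteq A')\le\prod_{\ell\in S}p_\ell$ and $\chi^2\sum_\ell p_\ell^2=Y$. Hence $\mathbb E_0\xi^2\le e^Y$. By Jensen's inequality,
$$\mathbb E\xi^\delta\le(\mathbb E\xi)^\delta=(\mathbb E_0\xi^2)^\delta\le e^{\delta Y},$$
which proves the lemma for $Y\ge1$.

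For $Y<1$, write $\xi=1+\zeta+\zeta'$ with $\zeta=\sum_\ell p_\ell(\Lambda(z_\ell)-1)$. Orthogonality gives $\mathbb E_0\zeta^2=Y$ and $\mathbb E_0\zeta'^2\le e^Y-1-Y\le Y^2$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\mathbb E_0e^{-s\zeta}\le\exp\big(s^2(1+\chi^{-2})Y/2\big),\qquad s\ge0.$$
This bound on the lower tail gives $\mathbb E_0(-\zeta)_+^3\le CY^{3/2}$. Also $(1-\xi)_+\le(-\zeta)_++\min\{1,|\zeta'|\}$, and hence $\mathbb E_0(1-\xi)_+^3\le CY^{3/2}$.

Finally, for $u\ge0$,
$$u^{1+\delta}\le1+(1+\delta)(u-1)+\tfrac{\delta(1+\delta)}2(u-1)^2+\delta(1-u)_+^3.$$
For $u\ge1$ this follows from Taylor's theorem. For $u<1$, expand in powers of $1-u$: the coefficients of order three and higher are nonnegative and sum to $\delta(1-\delta)/2$. Taking $u=\xi$ gives $\mathbb E\xi^\delta=\mathbb E_0\xi^{1+\delta}\le1+\delta g(Y)$. ∎

### B. Proof of Proposition 1

Fix $\delta\in(0,1)$. Let $b=b(G)$, $t=\lfloor(1-\delta)T\rfloor$ and $E=\{\Gamma\le\tau<\Gamma+t\}$. Since $\mathrm{ADD}\ge t(1-\alpha-\mathbb P(E))$, it suffices to show that $\mathbb P(E)\to0$.

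*Step 1: Change of measure.* We adapt the window argument of Lai [17]. Let $\mathbb P_\infty$ be the law under which $\Gamma$ is drawn but no sensor is affected. Under this law, $\tau$ and $\Gamma$ are independent and $\mathbb P_\infty(\tau<\Gamma)=\mathrm{PFA}$. For every $k$,
$$\mathbb P(k-t<\Gamma\le k)\le\big((1-\rho)^{-t}-1\big)\,\mathbb P(\Gamma>k).$$
Therefore $\mathbb P_\infty(E)\le2\alpha\rho T$ for large $L$.

Let $\mathcal G_{j-1}$ be generated by $O_0$, the pattern, the change times, and all labeled states and measurements before step $j$. Conditionally on $\mathcal G_{j-1}$, let $N_j,a_j,Y_j,\xi_j$ be the quantities of Lemma 1 for step $j$. For any nonnegative function $F$ of $\Gamma$ and the reports through step $j$,
$$\mathbb E[F/\xi_j\mid\mathcal G_{j-1}]\le\int F(\Gamma,O_0,\dots,O_{\Gamma+j-2},o)\,\mathbb Q_{N_j}(do).$$

The histogram $N_j$ is determined by the preceding report. The right side is thus the conditional expectation of $F$ under $\mathbb P_\infty$, given $\Gamma$ and the earlier reports. Applying this for $j=t,\dots,1$ gives $\mathbb E[\mathbf 1_E\prod_{j\le t}\xi_j^{-1}]\le\mathbb P_\infty(E)$. Consequently,
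$$\mathbb P(E)\le2\alpha\rho Te^{(1-\delta)b}+\mathbb P\Big(\sum_{j\le t}\log\xi_j>(1-\delta)b\Big).\tag{11}$$
The first term tends to zero by (5).

*Step 2: The size of $Y_j$.* The event $\mathcal E=\{n_t\le2vt\}$ has probability tending to one. On $\mathcal E$, the last $L'=L-\lceil2vt\rceil\sim L$ sensors of the pattern remain unaffected through step $t$. Let $B(x)$ be the number of them in state $x$ just before step $j$. Given a pattern and change times in $\mathcal E$, this count is binomial with mean $\bar B(x)=L'\nu_0(x)$ and is independent of $a_j$.

On $\mathcal E$ the cap in (2) is inactive, so $a_j(x)$ can be coupled to equal the corresponding count in a network with infinitely many sensors. A sensor first affected at step $i$ enters step $j$ with state law $\nu_{j-i}$. The latter count therefore has mean
$$\bar a_j(x)=\nu_{j-1}(x)+vj\bar\nu_j(x).$$
Its variance is at most
$$\nu_{j-1}(x)+\sum_{i<j}\big[v\nu_i(x)+v(1+v)\nu_i(x)^2\big]\le(2+v)\bar a_j(x).\tag{12}$$

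Put $y_j=(1+\delta)\chi^2\|\bar a_j\|^2/L'$. Conditions 1 and 2 give
$$\max_{j\le t}y_j=O(b/T)\to0,\qquad\sum_{j\le t}y_j\le(2+o(1))(1+\delta)(1-\delta)^3b.\tag{13}$$

On $\mathcal E$, we have $N_j(x)\ge1+B(x)$ whenever $a_j(x)>0$. Using $a^2\le(1+\delta)\bar a^2+(1+1/\delta)(a-\bar a)^2$ and suppressing $x$, we obtain
$$(Y_j-y_j)^+\le C\sum_x\left[\frac{(a_j-\bar a_j)^2}{1+B}+\bar a_j^2\Big(\frac1{1+B}-\frac1{\bar B}\Big)^+\right].\tag{14}$$

A binomial variable satisfies $\mathbb E(1+B)^{-1}\le\min\{1,1/\bar B\}$ and $\mathbb E(1+B)^{-2}\le2/\bar B^2$. The positive part on the right of (14) vanishes if $\bar B\le1$. Otherwise it is at most $|B-\bar B|/(\bar B(1+B))$, whose mean is at most $\sqrt2\,\bar B^{-3/2}$ by the Cauchy–Schwarz inequality. Moreover, $\bar a_j/\sqrt{\bar B}\to0$ uniformly, by (13). Together with (12), these bounds give
$$\mathbb E\big[(Y_j-y_j)^+\mathbf 1_{\mathcal E}\big]\le C\sum_x\bar a_j(x)\min\{1,1/\bar B(x)\}\le CT\max_{i\le T}\varepsilon_i.$$
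By condition 3, $b^{-1}\sum_{j\le t}(Y_j-y_j)^+\to0$ in probability.

*Step 3: Conclusion.* The function $g$ is increasing and Lipschitz, and $g(y)\sim(1+\delta)y/2$ as $y\to0$. By Step 2, with probability tending to one,
$$\sum_{j\le t}g(Y_j)\le\big[(1+\delta)^2(1-\delta)^3+o(1)\big]b.$$
By Lemma 1, $\prod_{j\le t}\xi_j^\delta e^{-\delta g(Y_j)}$ has mean at most one. Markov's inequality gives $\sum_j\log\xi_j\le\sum_jg(Y_j)+\sqrt b$ with probability tending to one. Since $(1+\delta)^2(1-\delta)^3<1-\delta$, the second term in (11) also tends to zero. ∎

### C. Proof of Proposition 2

By (8), $G'\asymp r$.

*False alarms.* Consider a window that ends before the change. Ordered by $(j,\ell)$, the terms of $W$ are martingale differences bounded by $B=rt\|\psi\|_\infty$, with total conditional variance $V$. Freedman's inequality [18] states that
$$\mathbb P(W\ge y,\;V\le\bar V)\le\exp\Big(-\frac{y^2}{2(\bar V+By)}\Big).$$
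Since $By/\bar V=O(\sqrt{rb/(Lt)})\to0$, this is at most $e^{-b}$ for large $L$.

The variable $V$ is a sum of $L$ independent terms in $[0,r^2t^3]$, and $\mathbb EV\sim\bar V/(1+\delta)$. The Chernoff bound gives $\mathbb P(V>\bar V)\le e^{-cL/r}\le e^{-b}$.

The $i$th window ends no earlier than time $i\delta T$. By (5),
$$\mathrm{PFA}\le2e^{-b}\sum_{i\ge1}(1-\rho)^{i\delta T}\le\frac{2e^{-b}}{\rho\delta T}=O(\alpha b^{-1/3}),$$
which is at most $\alpha$ for large $L$.

*An affected counter.* Under $(\sigma,P_1)$, the flow across each edge is $\delta p/(mZ)$. The mean passage time from $x$ to $x+1$ is $\sigma(\{1,\dots,x\})$ divided by this flow. Hence state $m$ is reached from any state in mean time at most $H=3m^2/(\delta p)=o(t)$. For $m=1$, take $H=0$.

Couple a chain having any initial law with a chain started at $m$, by shifting time to its first visit to $m$. The expected sums of $w$ over their first $i$ states then differ by at most $rH$. Applying this also to the initial law $\sigma$, we obtain, for every initial law and every $i$,
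$$\Big|\mathbb E\sum_{j=0}^{i-1}w(x_j)-iG'\Big|\le2rH.\tag{15}$$

*Detection in one window.* Let $n=\lceil vt\rceil$. For a window covering times $k+1,\dots,k+t$, let $n_j'$ be the number of the sensors $\pi_1,\dots,\pi_n$ that are affected at time $k+j$. Call the window *good* if
$$\sum_{j\le t}jn_j'\ge(1-\delta)vt^3/3.$$

Condition on the pattern, the change times and everything before a good window. Write $W=W_0+\beta\sum_\ell D_\ell$, where $W_0$ is the martingale part and
$$D_\ell=\sum_{j\le t}j\,w(x_{k+j-1,\ell})\,\mathbf 1\{\Gamma_\ell\le k+j\}.$$
The total conditional variance of $W_0$ is at most $CV$. Stopping the martingale before the partial sums of $V$ exceed $\bar V$, Chebyshev's inequality gives
$$\mathbb P\big(|W_0|>b^{-1/4}y,\;V\le\bar V\big)=O(b^{-1/2}).$$

Writing $j=\sum_{i=1}^t\mathbf 1\{i\le j\}$ expresses each $D_\ell$ as $t$ sums to which (15) applies. Thus $D=\sum_{i\le n}D_{\pi_i}$ satisfies
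$$\mathbb ED\ge G'\sum_jjn_j'-2rHtn\ge(1-\delta-o(1))\,G'vt^3/3.$$
The summands of $D$ are independent and lie in $[0,rt^2]$, so its standard deviation is $o(G't^3)$. For small $\delta$,
$$\frac{\big(\beta(1-\delta)G'vt^3/3\big)^2}{y^2}\ge\frac{(1-\delta)^5(1+3\delta)^3}{(1+\delta)^2}>1.$$
Since $W\ge W_0+\beta D$, a good window meets the stopping condition with conditional probability $1-o(1)$, uniformly in the conditioning.

*Mean delay.* By (2) and the law of large numbers, the first window starting at or after $\Gamma$ is good with probability tending to one. Hence $\tau-\Gamma\le(1+4\delta)T+2$ with probability tending to one.

Every window starting after $\Gamma_{\pi_n}$ is good, and $\mathbb E(\Gamma_{\pi_n}-\Gamma)^2=O(T^2)$. Among successive disjoint windows after that time, the number needed for an alarm has a geometric tail. Therefore $\mathbb E[((\tau-\Gamma)^+)^2]=O(T^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(T)$ to the ADD. ∎

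### D. Proof of Proposition 4

Write $t=T_m$, $u=\sqrt{2\log t}$ and $R=e^{2\mu u(m-1)}=L\log L/t^3$. By (10) and the bound on $m$, we have $u\asymp\sqrt{\log L}$, so $t\ge L^c$. Let $\phi$ and $Q$ be the standard normal density and upper tail.

*Lower bound.* Let $\tilde\Lambda(z)$ be $\Lambda$ evaluated at the point of $[\mu-u,\mu+u]$ nearest to $z$. Put $\tilde f=f_0\tilde\Lambda/\tilde Z$, where $\tilde Z=\mathbb E_0\tilde\Lambda$. For large $L$,
$$\tilde Z\le1+\Lambda(\mu-u)Q(u-\mu)\le1+\frac{\phi(u)}{u-\mu}\le1+\frac1t.$$
Also $f_1/\tilde f\le\tilde Ze^{\mu(z-\mu-u)^+}$, and
$$\mathbb E_1e^{3\mu(z-\mu-u)^+}\le1+\frac{\phi(u)}{u-3\mu}\le1+\frac1t.$$
Thus the product $\Xi$ of $f_1/\tilde f$ over $i\le t$ measurements satisfies $\mathbb E_1\Xi^3\le e^4$.

Take any $m$-state automaton, and let $\tilde\nu_i$ be its state law after $i$ measurements from $\tilde f$. The extreme values of $\tilde f/f_0$ have ratio $e^{2\mu u}$, so Lemma 2(a) gives $\tilde\nu_i\le R\nu_0$. Since $\nu_i(x)=\tilde{\mathbb E}[\Xi\,\mathbf 1\{x_i=x\}]$, the Cauchy–Schwarz inequality yields
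$$\|\nu_i\|^2\le R\,\tilde{\mathbb E}\,\Xi^2=R\,\mathbb E_1\Xi\le e^{4/3}R.$$
By convexity, the same bound holds for $\|\bar\nu_j\|^2$ when $j\le t$. Splitting according to whether $\Xi>t^{3/4}$ gives
$$t^2\varepsilon_i\le t^2\big(e^4t^{-9/4}+mt^{3/4}R/L\big)=t^{-1/4}(e^4+m\log L)\to0.$$

Choose a constant $C_0\ge e^{4/3}$ so large that $T(C_0R)\le t$. Proposition 1 applies with $G=C_0R$, and $T(C_0R)\asymp t$.

*Upper bound.* The case $m=1$ is Corollary 1. For $m\ge2$, put
$$u'=\sqrt{2\log\big(t/(\log L)^2\big)},\qquad\varphi_\pm(z)=\mathbf 1\{\pm(z-\mu)>u'\}.$$
Then $p=Q(u')\asymp(\log L)^{3/2}/t$, so $m^2/p=o(t)$. The normal tail expansion gives
$$q=\frac{Q(u'-\mu)}{Q(u'+\mu)}=e^{2\mu u'}\big(1+O(1/u')\big).$$

Since $m=O(u')$ and $0\le u-u'=O(\log\log L/\sqrt{\log L})$, the number $r=q^{m-1}$ satisfies
$$cR\,(\log L)^{-Cm/\sqrt{\log L}}\le r\le CR.$$
Hence $r\le L/(\log L)^6$ and
$$ct\le T(\kappa(r))\le Ct\,(\log L)^{Cm/\sqrt{\log L}}.$$
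Proposition 2 now gives the upper bound. ∎
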